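\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\df}{=_{\rm def}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cT}{{\cal T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A note on hashing for the submodular Jaccard distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case distortion of hashing (equivalently, of embedding into $\ell_1$) for the submodular Jaccard distance on $N$ sets is shown to be $(\log N)^{1-o(1)}$, nearly that of arbitrary metrics. The average distortion, in contrast, never exceeds $6$.
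\end{abstract}

\noindent
The Jaccard distance $|A\triangle B|/|A\cup B|$ owes much of its use to min-wise hashing: it is the probability that $A$ and $B$ have different first elements in a random order \cite{broder}. This also explains its triangle inequality \cite{charikar}. Kosub \cite[Theorem~4]{kosub} proved that the triangle inequality survives when cardinality is replaced by any nonnegative, monotone, submodular function $f$, provided the distance is defined as
\[
d_f(A,B)\df\frac{f(A\triangle B)-f(\emptyset)}{f(A\cup B)},
\]
with $d_f(A,B)\df0$ if $f(A\cup B)=0$. This is the {\em submodular Jaccard distance}, denoted $J^\Delta_{\delta,f}$ in \cite{kosub}. We ask whether the hashing survives too, at least approximately.

The question does not seem to have been studied, but there is related work on the unnormalized distance $f(A\triangle B)$ of Gillenwater et al.\ \cite{gillenwater}. Berman and Blaschko \cite{berman} ask when such distances can be hashed exactly, and Yaroslavtsev and Zhou \cite{yz} give lower bounds for sketching them with constant error. Closest are the matroids of Balcan and Harvey \cite{bh}, which show that approximating $f$ on $n$ elements by a coverage function may cost a factor $\Omega(n^{1/3}/\log^2 n)$ \cite{devanur}. By an averaging argument, this yields families of $N$ sets on which hashing needs distortion $(\log N)^{1/3-o(1)}$. We know of no better lower bound. In the other direction, the triangle inequality alone guarantees distortion $O(\log N)$, by Bourgain's theorem \cite{bourgain}.

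We show that this general upper bound is almost attained, even by matroid rank functions. Some families of $N$ sets need distortion
\[
\frac{\log N}{\exp\bigl(O(\sqrt{\log\log N\cdot\log\log\log N}\,)\bigr)},
\]
and on these families no hashing scheme can tell pairs at distance $(\log N)^{-1+o(1)}$ from pairs at the maximum distance $1$ with constant advantage (Theorem~\ref{thm:worst}). Logarithmic lower bounds usually come from expanders. Those are not available here, because $d_f$ always embeds into $\ell_1$ with constant average distortion (Theorem~\ref{thm:average}). The main tool is instead a new construction of submodular functions (Lemma~\ref{lem:function}).

Throughout, $X$ is a finite set. A function $f:\cP(X)\to\mathbb{R}$ is {\em submodular} if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$, and {\em monotone} if $A\subseteq B$ implies $f(A)\le f(B)$. A {\em hashing scheme} for a family $\cA\subseteq\cP(X)$ is a random function $H$ on $\cA$. It may depend on $f$ and $\cA$ in any way. It has {\em distortion} at most $D$ if, for some $\lambda>0$,
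\begin{equation}\label{eq:distortion}
\lambda\cdot d_f(A,B)~\le~\Pr[H(A)\ne H(B)]~\le~D\lambda\cdot d_f(A,B)\qquad\textrm{for all $A,B\in\cA$.}
\end{equation}
(Thus we approximate the distance, rather than the similarity as in \cite{ckpt}.) The $\ell_1$-pseudometrics on a finite set are exactly the nonnegative combinations of cuts \cite{dl}, so the least possible $D$ is the least distortion of an embedding of $(\cA,d_f)$ into $\ell_1$.

We begin with the construction of submodular functions. Its purpose is to give small values to many prescribed sets while other sets of about the same size keep the maximum value. Fix a finite set $Y$, an integer $k\ge1$, and a rational number $0<p\le1$. Put $\varepsilon\df1/(22k)$ and
\[
b(\sigma)\df p^{|\sigma|}\,\varepsilon^{\binom{|\sigma|}{2}}\qquad\textrm{for $\sigma\subseteq Y$.}
\]
Counting elements and pairs gives
\begin{equation}\label{eq:b}
b(\tau\cup\rho)\cdot b(\tau\cap\rho)~=~\varepsilon^{|\tau\setminus\rho|\cdot|\rho\setminus\tau|}\cdot b(\tau)\cdot b(\rho).
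\end{equation}
Let $\cT$ consist of the subsets of $Y$ with at most $2k$ elements. For $\cG\subseteq\cT$ and $\rho\in\cT$, we write
\begin{align*}
b(\cG)&\df\textstyle\sum_{\tau\in\cG}b(\tau),\\
\cG_\rho&\df\{\tau\in\cG\mid\tau\supseteq\rho\},\\
\up{\cG}&\df\{\sigma\in\cT\mid\sigma\supseteq\tau\textrm{ for some }\tau\in\cG\},\qquad\up{\rho}\df\up{\{\rho\}},\\
\cG*\rho&\df\textrm{the family of inclusion-minimal members of }\up{\cG}\cap\up{\rho}.
\end{align*}
Each member of $\cG*\rho$ has the form $\tau\cup\rho$ with $\tau\in\cG$, and $\cG*\rho=\{\rho\}$ if $\rho\in\up{\cG}$. Adapting a notion from the study of sunflowers (cf.\ \cite{alwz}), we call $\cG$ {\em $C$-spread} if $b(\cG_\rho)\le C\cdot b(\rho)$ for all $\rho\in\cT$. This property passes to subfamilies.

\begin{lemma}\label{lem:overlap}
Let $\cG\subseteq\cT$ be $C$-spread with $C\ge1$, and let $\rho\in\cT$. Then
\[
\sum_{\substack{\tau\in\cG\\ \tau\not\subseteq\rho,\ \tau\not\supseteq\rho}}b(\tau\cup\rho)~\le~\frac{C}{10}\cdot b(\rho)
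\qquad\textrm{and}\qquad
b(\cG*\rho)~\le~\frac{11C}{10}\cdot b(\rho).
\]
\end{lemma}

\begin{proof}
Group the terms of the sum by $\kappa=\tau\cap\rho$, which is a proper subset of $\rho$. By (\ref{eq:b}) and $|\tau\setminus\rho|\ge1$, the sum is at most
\[
\sum_{\kappa\subsetneq\rho}\varepsilon^{|\rho\setminus\kappa|}\cdot\frac{b(\cG_\kappa)}{b(\kappa)}\cdot b(\rho)
~\le~\bigl((1+\varepsilon)^{2k}-1\bigr)\cdot C\cdot b(\rho).
\]
Since $(1+\varepsilon)^{2k}\le e^{1/11}<11/10$, the first inequality follows. The second is immediate if $\rho\in\up{\cG}$. Otherwise, every $\tau\in\cG$ either contains $\rho$ or occurs in the sum, and the sets containing $\rho$ contribute at most $C\cdot b(\rho)$.
\end{proof}

Define numbers $\beta(\sigma)$ for $\sigma\in\cT$, from large sets to small ones, by $\beta(\sigma)\df b(\sigma)-\sum_{\tau\in\cT,\,\tau\supsetneq\sigma}\beta(\tau)$. Extend $\beta$ additively to subfamilies of $\cT$. Then $\beta$ is a modular function on $\cP(\cT)$ with $\beta\up{\sigma}=b(\sigma)$. It may take negative values, but on families generated by spread families it is well controlled.

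\begin{lemma}\label{lem:beta}
Let $\cG\subseteq\cT$ be $5$-spread, and let $\sigma\in\cT$. Then
\[
\tfrac12\, b(\cG*\sigma)~\le~\beta\bigl(\up{\cG}\cap\up{\sigma}\bigr)~\le~b(\cG*\sigma).
\]
\end{lemma}

\begin{proof}
We use downward induction on $|\sigma|$, for all $\cG$ simultaneously. If $\sigma\in\up{\cG}$, the middle and right terms both equal $b(\sigma)$. Otherwise, list the members of $\cG*\sigma$ as $\rho_1,\dots,\rho_m$, where $\rho_i=\tau_i\cup\sigma\supsetneq\sigma$ and $\tau_i\in\cG$. For $|\sigma|=2k$ the list is empty and all three terms vanish. In general, adding the families $\up{\rho_i}$ one at a time gives
\[
\beta\bigl(\up{\cG}\cap\up{\sigma}\bigr)=\sum_{i=1}^m\Bigl(b(\rho_i)-\beta\bigl(\up{\{\tau_1,\dots,\tau_{i-1}\}}\cap\up{\rho_i}\bigr)\Bigr).
\]
For $j<i$, the sets $\tau_j$ and $\rho_i$ are incomparable, since otherwise $\rho_j$ and $\rho_i$ would be comparable. The induction hypothesis for $\rho_i$ and Lemma~\ref{lem:overlap} therefore yield
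\[
0~\le~\beta\bigl(\up{\{\tau_1,\dots,\tau_{i-1}\}}\cap\up{\rho_i}\bigr)~\le~\sum_{j<i}b(\tau_j\cup\rho_i)~\le~\tfrac12\, b(\rho_i).
\]
Summing over $i$ completes the induction.
\end{proof}

Now let $\Omega$ be a finite set with subsets $\Omega_s$, $s\in Y$. For $\sigma\in\cT$ and $\cG\subseteq\cT$, put $\Omega_\sigma\df\bigcap_{s\in\sigma}\Omega_s$ (so $\Omega_\emptyset=\Omega$) and $\Omega(\cG)\df\bigcup_{\sigma\in\cG}\Omega_\sigma$. For $k=1$, the next lemma is a variant of the construction in \cite{bh}. To pass to larger $k$, we borrow two operations from Razborov's approximation method \cite{razborov}: replacing many sets by a common subset, and discarding large sets.

\begin{lemma}\label{lem:function}
Let $w$ be a nonnegative, rational-valued measure on $\Omega$ such that $w(\Omega_\sigma)\le\frac12 b(\sigma)$ whenever $k<|\sigma|\le2k$. Then there is a monotone, submodular function $g:\cP(\Omega)\to\mathbb{Q}\cap[0,1]$ with $g(\emptyset)=0$ such that
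\begin{enumerate}
\item $g(\Omega_s)\le2p$ for all $s\in Y$;
\item $g(E)=1$ for every $E\subseteq\Omega$ that satisfies $w(E)=1$ and $w(E\cap\Omega_\sigma)\le b(\sigma)$ for all $\sigma$ with $|\sigma|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\cG$ {\em admissible} if it is a $5$-spread antichain whose members have at most $k$ elements. For $S\subseteq\Omega$, define
\[
g_0(S)\df\min\bigl\{\,\beta\up{\cG}+w\bigl(S\setminus\Omega(\cG)\bigr)\bigm|\cG\textrm{ admissible}\,\bigr\},
\qquad g(S)\df\min\{1,2g_0(S)\}.
\]
Lemma~\ref{lem:beta} with $\sigma=\emptyset$ gives $\beta\up{\cG}\ge\frac12b(\cG)$ for admissible $\cG$. So $g_0$ is nonnegative, and it is clearly monotone and rational-valued. The empty family shows $g_0(\emptyset)=0$, and the family $\{\{s\}\}$ shows $g_0(\Omega_s)\le p$. For $E$ as in the second statement, we have $\beta\up{\cG}\ge\frac12b(\cG)\ge\frac12w(E\cap\Omega(\cG))$, whence $g_0(E)\ge\frac12$. Truncation preserves submodularity of monotone functions, so it remains to prove that $g_0$ is submodular.

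We first claim that every family $\cG$ attaining the minimum is $2$-spread. Suppose that $b(\cG_\sigma)>2b(\sigma)$, and put $\cG'\df(\cG\setminus\cG_\sigma)\cup\{\sigma\}$. Since $\sigma$ is contained in a member of the antichain $\cG$, the family $\cG'$ is an antichain of sets with at most $k$ elements. Moreover, $b(\cG'_\rho)\le b(\cG_\rho)$ for every $\rho$: if $\rho\not\subseteq\sigma$, nothing is added, and if $\rho\subseteq\sigma$, we add $b(\sigma)$ and remove more than $2b(\sigma)$. Hence $\cG'$ is admissible. As $\cG$ is an antichain, $\cG_\sigma\subseteq\cG*\sigma$, and Lemma~\ref{lem:beta} gives
\[
\beta\up{\cG'}-\beta\up{\cG}~=~b(\sigma)-\beta\bigl(\up{\cG}\cap\up{\sigma}\bigr)~\le~b(\sigma)-\tfrac12\,b(\cG_\sigma)~<~0.
\]
Together with $\Omega(\cG')\supseteq\Omega(\cG)$, this contradicts minimality and proves the claim.

Let $\cG$ and $\cH$ attain the minimum for $S$ and $T$, respectively. Let $\cJ$ and $\cM$ consist of the minimal members of $\up{\cG}\cup\up{\cH}$ and $\up{\cG}\cap\up{\cH}$, respectively. The union of a member of $\cG$ and a member of $\cH$ always lies in $\cT$. Therefore,
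\[
\Omega(\cJ)=\Omega(\cG)\cup\Omega(\cH),\qquad\Omega(\cM)=\Omega(\cG)\cap\Omega(\cH).
\]
The family $\cJ\subseteq\cG\cup\cH$ is $4$-spread by the claim, and so it is admissible.

The antichain $\cM$ is $5$-spread. Indeed, each $\mu\in\cM_\rho$ contains some $\rho'\in\cG*\rho$. Being minimal in $\up{\cG}\cap\up{\cH}$, it is also minimal in the subfamily $\up{\rho'}\cap\up{\cH}$. Two applications of Lemma~\ref{lem:overlap} with $C=2$ give
\[
b(\cM_\rho)~\le~\sum_{\rho'\in\cG*\rho}b(\cH*\rho')~\le~\Bigl(\frac{11}{5}\Bigr)^2\cdot b(\rho)~\le~5\cdot b(\rho).
\]
Consequently, $\cM'\df\{\mu\in\cM\mid|\mu|\le k\}$ is admissible. Add the remaining members of $\cM$ to $\cM'$ one at a time. Each new member $\mu$ is incomparable with those already present. By Lemmas~\ref{lem:beta} and~\ref{lem:overlap}, the part of $\up{\mu}$ that has already been generated has $\beta$-value at most $\frac12b(\mu)$. So the $\beta$-value of the generated family grows by at least $\frac12b(\mu)\ge w(\Omega_\mu)$. In total,
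\begin{equation}\label{eq:discard}
\beta\up{\cM'}+w\bigl(\Omega(\cM)\setminus\Omega(\cM')\bigr)~\le~\beta\up{\cM}.
\end{equation}
We also have
\begin{equation}\label{eq:w}
w\bigl((S\cup T)\setminus\Omega(\cJ)\bigr)+w\bigl((S\cap T)\setminus\Omega(\cM)\bigr)~\le~w\bigl(S\setminus\Omega(\cG)\bigr)+w\bigl(T\setminus\Omega(\cH)\bigr),
\end{equation}
because an element counted on the left is counted on the right, and an element counted twice on the left is counted twice on the right. Using $\cJ$ for $S\cup T$ and $\cM'$ for $S\cap T$, we conclude that
\begin{align*}
&g_0(S\cup T)+g_0(S\cap T)\\
&\quad\le\beta\up{\cJ}+\beta\up{\cM}+w\bigl((S\cup T)\setminus\Omega(\cJ)\bigr)+w\bigl((S\cap T)\setminus\Omega(\cM)\bigr)&&\textrm{(by (\ref{eq:discard}))}\\
&\quad\le\beta\up{\cJ}+\beta\up{\cM}+w\bigl(S\setminus\Omega(\cG)\bigr)+w\bigl(T\setminus\Omega(\cH)\bigr)&&\textrm{(by (\ref{eq:w}))}\\
&\quad=g_0(S)+g_0(T)&&\textrm{($\beta$ is modular)}
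\end{align*}
as required.
\end{proof}

We apply the lemma to polynomial curves, as used in the local correction of Reed--Muller codes \cite{gs}. Let $q$ be a prime and $\F$ the field with $q$ elements. Put
\[
Y\df\F^k,\qquad p\df(22k)^k\,q^{2-k},\qquad h\df\Bigl\lceil\frac{q-1}{4k^2}\Bigr\rceil,\qquad U\df\{0,\dots,h-1\}^k\subseteq Y.
\]
We assume $p\le1$, which will hold for our final choice of $k$ and $q$. Let $\Omega$ be the set of all formal curves
\[
\gamma(t)=u+c_1t+\dots+c_{2k}t^{2k}\qquad\textrm{with $u\in U$ and $c_1,\dots,c_{2k}\in\F^k$.}
\]
Let $E_u$ consist of the curves with $\gamma(0)=u$, and let $\Omega_s$ consist of those with $\gamma(t)=s$ for some $t\in\F\setminus\{0\}$. The measure $w$ gives every curve weight $q^{-2k^2}$, so that $w(E_u)=1$.

The values of a uniformly random curve from $E_u$ at up to $2k$ distinct nonzero arguments are independent and uniform on $Y$. For $|\sigma|=i\le2k$, there are at most $q^i$ ways to assign distinct arguments to the points of $\sigma$. Hence,
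\[
w(E_u\cap\Omega_\sigma)~\le~q^i\cdot q^{-ki}~=~q^{-i}\cdot(p\,\varepsilon^k)^i~\le~q^{-i}\cdot b(\sigma).
\]
For $i>k$, summing over the at most $q^k$ points $u$ gives $w(\Omega_\sigma)\le\frac12b(\sigma)$. So Lemma~\ref{lem:function} provides a function $g$ with $g(\Omega_s)\le2p$ for all $s\in Y$ and $g(E_u)=g(\Omega)=1$ for all $u\in U$.

Our ground set is $X\df\Omega\times\F$. With $\pi:X\to\Omega$ the projection, let $f(A)\df g(\pi(A))$. This function is nonnegative and monotone. It is submodular because $\pi$ preserves unions and $\pi(A\cap B)\subseteq\pi(A)\cap\pi(B)$. For each function $x\in\F^Y$, define
\[
\chi_\gamma(x)\df-\sum_{t\in\F\setminus\{0\}}x(\gamma(t)),\qquad A_x\df\bigl\{(\gamma,\chi_\gamma(x))\bigm|\gamma\in\Omega\bigr\},
\]
and let $\cA\df\{A_x\mid x\in\F^Y\}$.

If $P$ is a polynomial in $k$ variables of total degree at most $2k(h-1)$, then $P(\gamma(t))$ has degree at most $4k^2(h-1)<q-1$. Its values on $\F$ therefore sum to zero, that is,
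\begin{equation}\label{eq:decode}
\chi_\gamma(P)=P(\gamma(0)).
\end{equation}
For $u\in U$, let $L_u$ be the product of univariate Lagrange polynomials that is $1$ at $u$ and $0$ on the rest of $U$. Its total degree is at most $k(h-1)$.

\begin{lemma}\label{lem:distances}
For all $x,z\in\F^Y$, we have $d_f(A_x,A_{x+z})\le2p\cdot|\supp z|$. If $z=\sum_{u\in U}z_uL_u$ and some coefficient $z_u$ is nonzero, then $d_f(A_x,A_{x+z})=1$.
\end{lemma}

\begin{proof}
Each $\chi_\gamma$ is linear, and $f(A_x\cup A_{x+z})=g(\Omega)=1$. Thus,
\[
d_f(A_x,A_{x+z})=g\bigl(\{\gamma\mid\chi_\gamma(z)\ne0\}\bigr).
\]
The set on the right is covered by the sets $\Omega_s$ with $s\in\supp z$, so subadditivity of $g$ gives the first statement. In the situation of the second statement, the set contains $E_u$ by (\ref{eq:decode}).
\end{proof}

Lemma~\ref{lem:distances} provides a short and a long kind of step. To compare them, fix $0<\eta\le1$. Let $\xi(s)$, $s\in Y$, and $\zeta_u$, $u\in U$, be independent, each drawn uniformly from $\F$ with probability $\eta$ and set to $0$ otherwise. This defines random elements $\xi$ and $\zeta\df\sum_{u\in U}\zeta_uL_u$ of $\F^Y$. The next lemma says that every hash function collides at least as often along $\zeta$ as along $\xi$. The use of Fourier analysis on a quotient by a code follows Khot and Naor \cite{kn}.

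\begin{lemma}\label{lem:collide}
Let $x\in\F^Y$ be uniform and independent of $\xi$ and $\zeta$. Then every function $H$ on $\cA$ satisfies
\[
\Pr[H(A_x)=H(A_{x+\xi})]~\le~\Pr[H(A_x)=H(A_{x+\zeta})].
\]
\end{lemma}

\begin{proof}
Let $K\subseteq\F^Y$ be the common kernel of all $\chi_\gamma$, and write $a\cdot x\df\sum_{s\in Y}a(s)x(s)$. By (\ref{eq:decode}), $K$ contains $L_u^2-L_u$ and $L_uL_v$ for all distinct $u,v\in U$. So, for $a\in K^\perp$, the matrix
\[
\Bigl(\,\sum_{s\in Y}a(s)\,L_u(s)\,L_v(s)\Bigr)_{u,v\in U}
\]
is diagonal, with entries $a\cdot L_u$. It is also a sum of $|\supp a|$ matrices of rank at most one. Comparing ranks gives
\begin{equation}\label{eq:rank}
\bigl|\{u\in U\mid a\cdot L_u\ne0\}\bigr|~\le~|\supp a|\qquad\textrm{for all $a\in K^\perp$.}
\end{equation}
Fix a value of $H$, and let $\psi(x)\in\{0,1\}$ indicate that $H(A_x)$ takes this value. Since $\psi$ is invariant under translations by $K$, its Fourier expansion has the form $\psi(x)=\sum_{a\in K^\perp}\hat\psi(a)\,\omega^{a\cdot x}$, where $\omega$ is a primitive complex $q$-th root of unity. By orthogonality of characters and independence,
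\begin{align*}
\E[\psi(x)\psi(x+\xi)]&=\sum_{a\in K^\perp}|\hat\psi(a)|^2\cdot(1-\eta)^{|\supp a|}\\
&\le\sum_{a\in K^\perp}|\hat\psi(a)|^2\cdot(1-\eta)^{|\{u\,\mid\,a\cdot L_u\ne0\}|}&&\textrm{(by (\ref{eq:rank}))}\\
&=\E[\psi(x)\psi(x+\zeta)].
\end{align*}
Summing over the values of $H$ gives the assertion.
\end{proof}

\begin{theorem}\label{thm:worst}
There is a constant $c>0$ with the following property. Let $N$ be sufficiently large, and put
\[
\Lambda\df\ln N\cdot\exp\bigl(-c\sqrt{\ln\ln N\cdot\ln\ln\ln N}\,\bigr).
\]
Then there are a nonnegative, monotone, submodular function $f$ and a family $\cA$ of at most $N$ sets such that:
\begin{enumerate}
\item Every hashing scheme for $\cA$ has distortion at least $\Lambda$.
\item Let $0<r<1$. If a hashing scheme for $\cA$ satisfies $\Pr[H(A)=H(B)]\ge P_1$ whenever $d_f(A,B)\le r$, and $\Pr[H(A)=H(B)]\le P_2$ whenever $d_f(A,B)=1$, then
\[
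P_1-P_2~\le~2e^{-r\Lambda/6}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\ell\df\ln N$ and $k\df\lceil\sqrt{\ln\ell/\ln\ln\ell}\,\rceil$. By Bertrand's postulate, there is a prime $q$ with $\frac12\ell^{1/(k+1)}\le q\le\ell^{1/(k+1)}$. Since $h\ge q/(8k^2)$,
\[
\Lambda_0\df\frac{|U|}{2p\,|Y|}~\ge~\frac{q^{k-2}}{2\,(176k^3)^k}~\ge~\frac{\ell^{\,1-3/k}}{2\,(352k^3)^k}.
\]
Both $(\ln\ell)/k$ and $k\ln k$ are $O(\sqrt{\ln\ell\cdot\ln\ln\ell}\,)$, so $\Lambda_0\ge\Lambda$ for a suitable absolute constant $c$. In particular, $p\le1/(2\Lambda_0)\le1$ for large $N$. Take $f$ and $\cA$ as constructed above. Then $|\cA|\le q^{q^k}\le\exp(q^{k+1})\le N$.

Lemma~\ref{lem:collide} extends by averaging to a random $H$ that is independent of $x,\xi,\zeta$. Let $\theta\df\eta(1-1/q)$ be the probability that a given $\xi(s)$ or $\zeta_u$ is nonzero. If $H$ satisfies (\ref{eq:distortion}), then
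\begin{align*}
\lambda\cdot\bigl(1-(1-\theta)^{|U|}\bigr)&\le\Pr[H(A_x)\ne H(A_{x+\zeta})]&&\textrm{(by Lemma~\ref{lem:distances})}\\
&\le\Pr[H(A_x)\ne H(A_{x+\xi})]&&\textrm{(by Lemma~\ref{lem:collide})}\\
&\le D\lambda\cdot2p\cdot\theta\,|Y|.&&\textrm{(by Lemma~\ref{lem:distances})}
\end{align*}
Dividing by $\lambda\theta$ and letting $\theta\to0$ gives $D\ge\Lambda_0$, which proves the first statement.

For the second statement, choose $\eta$ so that $\theta=r/(4p|Y|)$. This is possible because $p|Y|\ge1$. The binomial variable $|\supp\xi|$ has mean $r/(4p)\ge r\Lambda_0/2$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-r\Lambda_0/6}$. Outside this event, $d_f(A_x,A_{x+\xi})\le r$. Likewise, $d_f(A_x,A_{x+\zeta})=1$ except with probability $(1-\theta)^{|U|}\le e^{-r\Lambda_0/2}$. Lemma~\ref{lem:collide} now yields
\[
P_1-e^{-r\Lambda_0/6}~\le~P_2+e^{-r\Lambda_0/2},
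\]
and the statement follows from $\Lambda_0\ge\Lambda$.
\end{proof}

\noindent
{\em Remarks}: The following points concern the scope of Theorem~\ref{thm:worst}.
\begin{enumerate}
\item Together with the upper bound $O(\log N)$, the theorem determines the worst-case distortion as $(\log N)^{1-o(1)}$. We do not decide whether it is $\Theta(\log N)$.

\item The function can be taken to be a matroid rank function. Our $f$ is rational-valued with $f(\emptyset)=0$, and scaling does not change $d_f$, so assume that it is integer-valued. By a theorem of Helgason \cite{helgason}, there is then a matroid with disjoint sets of elements $X_i$, $i\in X$, such that $\bigcup_{i\in A}X_i$ has rank $f(A)$ for all $A\subseteq X$. The map $A\mapsto\bigcup_{i\in A}X_i$ preserves unions and symmetric differences, and hence distances.

\item The Fourier calculation in Lemma~\ref{lem:collide} applies to every real-valued function of $A_x$. Using it coordinatewise for a map $\Phi$ from $\cA$ to a Euclidean space gives
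\[
\E\|\Phi(A_x)-\Phi(A_{x+\zeta})\|_2^2~\le~\E\|\Phi(A_x)-\Phi(A_{x+\xi})\|_2^2.
\]
So the lower bound $\Lambda$ also holds for approximating $d_f$ by squared Euclidean distances, that is, by way of positive semidefinite kernels.

\item For the neighborhood size $f(A)=|\Gamma(A)|$ in a bipartite graph, an adaptation of min-wise hashing (cf.\ \cite{broder,cohen}) is exact. Order the opposite side of the graph at random. Let $H(A)$ consist of the first vertex $v$ of $\Gamma(A)$ and the set of neighbors of $v$ in $A$, with a dummy value if $\Gamma(A)=\emptyset$. Then $H(A)\ne H(B)$ precisely when the first vertex of $\Gamma(A\cup B)$ exists and lies in $\Gamma(A\triangle B)$.
\end{enumerate}

We turn to average distortion in the sense of Rabinovich \cite{rabinovich}. Here the upper bound on distances is still required for every pair, but the lower bound only in expectation over two independent samples. The proof uses Edmonds' greedy vectors \cite{edmonds} and Kosub's triangle inequality.

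\begin{theorem}\label{thm:average}
For every nonnegative, monotone, submodular $f:\cP(X)\to\mathbb{R}$ and every probability distribution $\nu$ on $\cP(X)$, there is a map $\Psi:\cP(X)\to\mathbb{R}^X$ such that $\|\Psi(A)-\Psi(B)\|_1\le3\,d_f(A,B)$ for all $A,B\subseteq X$, and
\[
\E\|\Psi(A)-\Psi(B)\|_1~\ge~\tfrac12\,\E\,d_f(A,B)
\]
when $A$ and $B$ are drawn independently from $\nu$.
\end{theorem}

\begin{proof}
Let $X=\{1,\dots,n\}$ and $f_0\df f-f(\emptyset)$. For $S\subseteq X$, define $\varphi(S)\in\mathbb{R}^X$ by
\[
\varphi_i(S)\df f(S\cap\{1,\dots,i\})-f(S\cap\{1,\dots,i-1\}).
\]
This vector is nonnegative, vanishes outside $S$, and has coordinate sum $f_0(S)$. By submodularity, $\varphi_i(S)\ge\varphi_i(S')$ whenever $i\in S\subseteq S'$. Using this fact in both of the following steps, we get
\[
\sum_{i\in X}\min\{\varphi_i(S),\varphi_i(T)\}~\ge~\sum_{i\in S\cap T}\varphi_i(S\cup T)~\ge~f_0(S\cup T)-f_0(S\triangle T).
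\]
Hence, by monotonicity,
\begin{equation}\label{eq:greedy}
\|\varphi(S)-\varphi(T)\|_1\le f_0(S)+f_0(T)-2f_0(S\cup T)+2f_0(S\triangle T)\le2f_0(S\triangle T).
\end{equation}

Let $Z$ be the set of elements that belong to a sample from $\nu$ with probability greater than $\frac12$. Put
\[
\Psi(A)\df\frac{\varphi(A\triangle Z)}{f(A\cup Z)}.
\]
If the denominator vanishes, so does the numerator, and we put $\Psi(A)\df0$. In either case, $\|\Psi(A)\|_1=d_f(A,Z)\le1$.

Given $A$ and $B$, write $m\df f(A\cup B\cup Z)$, $m_A\df f(A\cup Z)$, and $m_B\df f(B\cup Z)$. From $m\Psi(A)=\varphi(A\triangle Z)+(m-m_A)\Psi(A)$ and the same identity for $B$, we obtain
\begin{align*}
m\cdot\|\Psi(A)-\Psi(B)\|_1&\le2f_0(A\triangle B)+(m-m_A)+(m-m_B)&&\textrm{(by (\ref{eq:greedy}))}\\
&\le2f_0(A\triangle B)+m-f\bigl((A\cap B)\cup Z\bigr)&&\textrm{($f$ is submodular)}\\
&\le3f_0(A\triangle B)&&\textrm{($f_0$ is subadditive)}\\
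&\le3m\cdot d_f(A,B).&&\textrm{($f$ is monotone)}
\end{align*}
This gives the upper bound if $m>0$. If $m=0$, both vectors are zero.

For independent samples $A$ and $B$, the choice of $Z$ makes each coordinate $\Psi_i(A)$ vanish with probability at least $\frac12$. Moreover,
\[
|\Psi_i(A)-\Psi_i(B)|~\ge~\Psi_i(A)\cdot{\bf 1}[\Psi_i(B)=0]+\Psi_i(B)\cdot{\bf 1}[\Psi_i(A)=0].
\]
Taking expectations and summing over $i$ yields
\[
\E\|\Psi(A)-\Psi(B)\|_1~\ge~\E\|\Psi(A)\|_1~=~\E\,d_f(A,Z)~\ge~\tfrac12\,\E\,d_f(A,B),
\]
where the last step is the triangle inequality for $d_f$.
\end{proof}

\noindent
{\em Remarks}: Theorem~\ref{thm:average} has two consequences for metric embeddings.
\begin{enumerate}
\item For any map from a constant-degree expander into $\ell_1$, the average distance over all pairs is at most a constant times the average over the edges \cite{llr}. By Theorem~\ref{thm:average}, the same holds for maps into any $(\cP(X),d_f)$, with six times the constant. So an $N$-vertex expander needs distortion $\Omega(\log N)$ in every submodular Jaccard distance, just as it does in the standard one.

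\item The spaces in Theorem~\ref{thm:worst} have average distortion at most $6$ in $\ell_1$ under every distribution, yet their distortion is $(\log N)^{1-o(1)}$. By Bourgain's theorem, this gap is nearly the largest possible. The largest earlier gap that we know of has order $\sqrt{\log N}$. It comes from balls in the discrete Heisenberg group \cite{ny}, which have bounded average distortion because they are doubling \cite{rabinovich}. For coarse non-embeddability in the absence of expanders, see Arzhantseva and Tessera \cite{at}.
\end{enumerate}

\end{document}
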